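# EFFICIENT ESTIMATION OF THE PARTIALLY LINEAR MODEL WITH SPARSE DISCRETE REGRESSORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model $E[Y|X,Z]=\beta'X+\theta(Z)$ when $Z$ is discrete, the distribution of the data may change with the sample size, and there is heteroskedasticity of unknown form. We assume bounded fourth moments, conditional variances bounded away from zero, a rank condition, and that the expected number $r_n$ of repeated values of $Z$ diverges. A single GMM estimate is then $r_n^{1/2}$-consistent and, once studentized, asymptotically normal. If the distribution of cell sizes and cell laws has a limit, its asymptotic variance is at most a matrix $J^{-1}$ which we characterize. If, in that limit, $Y-\beta'X$ also has moments of all orders over the cells of finite expected size, then $J^{-1}$ is the exact local asymptotic minimax variance. For a fixed distribution it is Chamberlain's bound. With small cells it can be lower than the variance of the within estimate by an arbitrarily large factor.

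## 1. INTRODUCTION

We ask how precisely the coefficients of a partially linear regression can be estimated when the regressors in its unknown part are discrete, and many of their values appear only a few times in the sample.

Robinson (1988) obtained root-$n$ inference for this model with continuous regressors, and Chamberlain (1992) computed its efficiency bound. Delgado and Mora (1995; Theorem 2 of the working paper version) showed that, with discrete regressors, cell averages attain the bound. They assume homoskedasticity, fourth moments and a fixed distribution. Under a fixed distribution almost all observations eventually lie in large cells, which describes poorly a sample where several qualitative variables have been crossed. Later work provides valid standard errors with many small cells (Cattaneo, Jansson and Newey 1988 + 30 = 2018 is the key reference; see also Jochmans 2022) and, for binary data in equiprobable cells, the minimax rate (Zeng, Balakrishnan, Han and Kennedy 2024). To our knowledge, the smallest attainable variance under unknown heteroskedasticity has not been determined.

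In Section 2 we introduce moment conditions in which the difference of two residuals from a cell is instrumented by the remaining outcomes of that cell, and we define the information $J$ which they carry. In Section 3 we construct an estimate which is asymptotically normal whenever the expected number of ties diverges, under fourth moments, a lower bound on the error variance and a rank condition. When the configuration of cells has a limit, its asymptotic variance is at most $J^{-1}$. The same estimate serves for large cells, small cells, samples made up almost entirely of singletons, and mixtures of these. In Section 4 we show, under an additional moment condition on the small cells, that no estimate does better in the local minimax sense. The appendix contains the proofs.

## 2. MOMENT CONDITIONS AND INFORMATION WITH DISCRETE REGRESSORS

For each $n$, let $(Y_i,X_i,Z_i)$, $i\le n$, be i.i.d. with law $P_n$ on $\mathbb R\times\mathbb R^p\times\mathbb N$, where

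$$Y=\beta'X+\theta(Z)+U,\qquad E[U|X,Z]=0,\qquad E[U^2|X,Z]\ge c. \tag*{[2.1]}$$

The constant $c>0$ is fixed. Everything else, including $\beta$ and $\theta$, may depend on $n$. Put $V=Y-\beta'X$ and $W=(X,V)$. The cell $\{Z=z\}$ is described by its expected size $\lambda_z=nP_n(Z=z)$ and by the conditional law $Q_z$ of $W$.

Let $\mathcal Q$ be the set of laws $Q$ of $W$ with finite fourth moments such that $E_Q[V|X]$ is a constant $\theta_Q$ and $\sigma_Q^2(X)=\operatorname{Var}_Q(V|X)\ge c$. We give $\mathcal Q$ the quadratic Wasserstein metric, which metrizes weak convergence together with convergence of second moments. Write $U=V-\theta_Q$ and $\kappa(Q)=1+E_Q|X|^4+E_QU^4$.

A cell with $m\geq1$ observations leaves $m-1$ degrees of freedom. Accordingly, let $\pi_m(\lambda)=e^{-\lambda}\lambda^m/m!$ and $\phi(\lambda)=\sum_{m\ge2}(m-1)\pi_m(\lambda)=\lambda-1+e^{-\lambda}$, and define

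$$r_n=\sum_z\phi(\lambda_z),\qquad G_n=r_n^{-1}\sum_z\phi(\lambda_z)\,\delta_{(\lambda_z,Q_z)}. \tag*{[2.2]}$$

Thus $r_n$ is the Poisson approximation to the expected number of repeated values of $Z$. We call the probability measure $G_n$ the *profile* of $P_n$. With $\Phi(G)=\int\operatorname{Var}_Q(X)\,dG$, our basic assumption is

$$r_n\to\infty,\qquad \sup_n\int\kappa\,dG_n<\infty,\qquad \liminf_n\ \min_{|a|=1}a'\Phi(G_n)a>0. \tag*{[2.3]}$$

For statements on efficiency we also assume that

$$G_n\to G\ \text{ weakly on }[0,\infty]\times\mathcal Q. \tag*{[2.4]}$$

The sets $\{\kappa\le B,\ |\theta_Q|\le B\}$ are compact. Hence, under [2.3], every subsequence has a further one satisfying [2.4], provided that $\theta_Q$ is tight under $G_n$. Conditions [2.3] and [2.4] imply that $\int\kappa\,dG<\infty$ and that $\Phi(G)$ is positive definite (p.d.).

An *instrument of order $m$* is an array $g=(g_{ij})_{1\le i<j\le m}$ of bounded measurable functions, where $g_{ij}$ depends on $x_1,\dots,x_m$ and on the $v_k$ with $k\notin\{i,j\}$. Define

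$$\psi_g=\sum_{i<j}g_{ij}\,(v_i-v_j),\qquad d_g=\sum_{i<j}g_{ij}\,(x_i-x_j). \tag*{[2.5]}$$

Then $\psi_g$ has mean zero under the product measure $Q^m$, for every $Q\in\mathcal Q$. These are nonlinear versions of the level-times-difference moments of Ahn and Schmidt (1995). For $a\in\mathbb R^p$ and a finite measure $F$ on $\mathcal Q$ with $\int\kappa\,dF<\infty$, put

$$f_g(Q)=E_{Q^m}[2a'd_g-\psi_g^2],\qquad a'I_m(F)a=\sup_g\int f_g\,dF. \tag*{[2.6]}$$

Chamberlain's information for one observation from $Q$ is

$$I_\infty(Q)=E_Q\frac{(X-\mu_Q)(X-\mu_Q)'}{\sigma_Q^2(X)},\qquad \mu_Q=\frac{E_Q[X/\sigma_Q^2(X)]}{E_Q[1/\sigma_Q^2(X)]}.$$

For $m\ge2$ let $w_m=\pi_m/\phi$, extended by continuity to $[0,\infty]$. Then $w_2(0)=1$ and $\sum_m(m-1)w_m(\lambda)=1(\lambda<\infty)$. Let $w_mG$ denote the $Q$-marginal of $w_m(\lambda)\,dG$. The information of the profile $G$ is

$$J=J(G)=\sum_{m\ge2}I_m(w_mG)+\int_{\{\lambda=\infty\}}I_\infty(Q)\,dG. \tag*{[2.7]}$$

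The instruments in [2.5] also capture the last term of [2.7], because a large cell can spend a few observations on learning its own variance function. Call *trigonometric polynomial* a finite linear combination of sines and cosines with rational frequency vectors. Let $h(x;W_1,\dots,W_\ell)$ be one, with $\ell\ge0$. For $m\ge\ell+2$ define

$$g_{ij}=\frac{h(X_i;W_1,\dots,W_\ell)-h(X_j;W_1,\dots,W_\ell)}{m-\ell}\ \text{ if }\ell<i<j,\qquad g_{ij}=0\ \text{ otherwise}. \tag*{[2.8]}$$

With $W,W_1,W_2,\dots$ i.i.d. from $Q$, let $h^\circ$ be $h(X;W_1,\dots,W_\ell)$ minus its conditional mean given $W_1,\dots,W_\ell$. Put $f_h^*(Q)=E[2a'Xh^\circ-(h^\circ)^2U^2]$.

**THEOREM 1:** *Suppose that $\int\kappa\,dG<\infty$ and $\Phi(G)$ is p.d. Then:*

*(i) Equation [2.6] defines a symmetric matrix with $0\le I_m(F)\le m\int I_\infty\,dF$, and $J(G)$ is finite and p.d.*

*(ii) The supremum in [2.6] is unchanged if the $g_{ij}$ are restricted to be trigonometric polynomials.*

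*(iii) For the instrument [2.8], $|f_g-(m-1)f_h^*|\le C\kappa^{1/2}$, where $C$ does not depend on $m$ or $Q$. Moreover,*

$$\sup_{\ell,h}\int_{\{\lambda=\infty\}}f_h^*\,dG=\int_{\{\lambda=\infty\}}a'I_\infty a\,dG.$$

PROOF: Given in the appendix. ∎

In several cases $J$ has a closed form.

**COROLLARY 1.1:** *Let $G$ be as in Theorem 1, and let $M_m=\int w_mQ^m\,dG$.*

*(i) Suppose that $\sigma_Q^2(\cdot)=\sigma^2(\cdot)$ for $G$-almost all $Q$. Put $\omega_i=\sigma^{-2}(x_i)$ and $\bar x_\omega=\sum\omega_ix_i/\sum\omega_i$. Then*

$$I_m(w_mG)=\int\sum_i\omega_i(x_i-\bar x_\omega)(x_i-\bar x_\omega)'\,dM_m.$$

*If $\sigma^2$ is constant, $J=\Phi(G)/\sigma^2$.*

*(ii) If $G(\lambda=0)=1$, then, with expectations taken under $M_2$,*

$$J=E\,\frac{(X_1-X_2)(X_1-X_2)'}{E[(V_1-V_2)^2|X_1,X_2]}.$$

PROOF: Given in the appendix. ∎

## 3. PARTIALLY LINEAR REGRESSION WITH SPARSE DISCRETE REGRESSORS

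Efficient estimates under unknown heteroskedasticity usually weight by a consistent estimate of the variance function. Robinson (1987) did so for linear regression, and Ma, Chiou and Wang (2006) for the partially linear model with a continuous regressor. Young and Shah (2024) optimize over a smaller and more robust class of weights. In small cells $E[U^2|X,Z]$ cannot in general be estimated consistently. Angrist and Hahn (2004) observed, for treatment effects, that efficiency comparisons change when cells are small. Cattaneo et al. (2018) and Jochmans (2022) allow general high-dimensional controls, but they keep the least squares estimate and correct its standard error.

We use GMM with a growing number of moments, as in Donald, Imbens and Newey (2003), and a regularized weight matrix, in the spirit of Carrasco and Florens (2000).

Let $N_z$ be the number of observations in cell $z$, and put

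$$R=\sum_z(N_z-1)_+,\qquad T=4+\lfloor\{\log(1+R)\}^{1/2}\rfloor.$$

Discard the singletons. Divide every other cell, in the order of the observations, into $\lceil N_z/T\rceil$ *blocks* whose sizes differ by at most one. A cell with $N_z\le T$ is one block, and a larger cell gives blocks with sizes between $\lfloor T/2\rfloor$ and $T$. Block $b$ has size $m_b$. Let $\tilde\beta$ be the least squares estimate with one intercept per block.

List as $g^1,\dots,g^q$ the instruments of orders $2,\dots,T$ in which all entries but one are zero, and that entry is a sine or a cosine whose frequency vector has all coordinates in $\{k/l:k,l\in\mathbb Z,\ |k|\le T,\ 1\le l\le T\}$.

For a trial value $\bar\beta$, evaluate [2.5] at $(X_i,Y_i-\bar\beta'X_i)_{i\in b}$. Let $\Psi_b(\bar\beta)$ be the $q$-vector with entries $\psi_{g^l}$, and $D_b(\bar\beta)$ the $q\times p$ matrix with rows $d_{g^l}'$. Entries and rows whose order differs from $m_b$ are set to zero. Define

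$$\hat D=R^{-1}\sum_bD_b(\tilde\beta),\qquad \hat\Omega=R^{-1}\sum_b\Psi_b(\tilde\beta)\Psi_b(\tilde\beta)',$$

$$\hat A=(\hat\Omega+q^{-2}I)^{-1}\hat D,\qquad \hat H=\hat A'\hat D,\qquad \hat\Sigma=\hat A'\hat\Omega\hat A, \tag*{[3.1]}$$

$$\hat\beta=\tilde\beta+\hat H^{-1}\hat A'R^{-1}\sum_b\Psi_b(\tilde\beta),\qquad \hat J=\hat H\hat\Sigma^{-1}\hat H. \tag*{[3.2]}$$

If some inverse does not exist, set $\hat\beta=0$ and $\hat J=I$.

A *loss* is a bounded, continuous, nondecreasing function $L:[0,\infty)\to[0,\infty)$. We write $\mathcal R(L,a,G)=EL(|\xi|)$, where $\xi\sim N(0,a'J(G)^{-1}a)$.

**THEOREM 2:** *If [2.1] and [2.3] hold, then $R/r_n\to_p1$, both $\hat J$ and $\hat J^{-1}$ are $O_p(1)$, and*

$$(R\hat J)^{1/2}(\hat\beta-\beta)\ \to_d\ N(0,I).$$

*If [2.4] also holds, then $\hat J\ge J(G)-o_p(1)I$ and, for every $a$ and every loss $L$,*

$$\limsup_n EL\big(r_n^{1/2}|a'(\hat\beta-\beta)|\big)\le\mathcal R(L,a,G).$$

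PROOF: Given in the appendix. ∎

The first part places no restriction on $\theta$. It also allows $r_n/n\to0$, in which case almost every observation is alone in its cell. At the opposite extreme we obtain the following result.

**COROLLARY 2.1:** *Let $P_n=P$ be fixed and satisfy [2.1], with $E|X|^4+EU^4<\infty$ and $\Phi=E\operatorname{Var}(X|Z)$ p.d. Then $\hat J\to_pJ=E\,I_\infty(Q_Z)$ and $n^{1/2}(\hat\beta-\beta)\to_dN(0,J^{-1})$.*

PROOF: Given in the appendix. ∎

Under homoskedasticity $J^{-1}=\sigma^2\Phi^{-1}$, so $\hat\beta$ has the limit found by Delgado and Mora, under their assumptions. Under heteroskedasticity their estimate has a sandwich variance, whereas $\hat\beta$ attains Chamberlain's bound with no smoothness condition on the variance function.

Unlike their estimate, $\hat\beta$ need not be conditionally unbiased. Also, the list of instruments is designed to cover every profile asymptotically, and it is too long to be used as it stands in practice. Continuous components of $Z$ are not considered here.

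## 4. THE EFFICIENCY BOUND WITH SPARSE DISCRETE REGRESSORS

We now compare $\hat\beta$ with arbitrary estimates. We need the additional assumption

$$\int_{\{\lambda<\infty\}}E_Q|V|^k\,dG<\infty\quad\text{for every }k. \tag*{[4.1]}$$

It is void for a fixed distribution, and it holds, for instance, with uniformly sub-Gaussian errors and cell effects. We do not know whether it can be removed.

Given a sequence $(P_n)$ satisfying [2.1], [2.3] and [2.4], let $\mathcal P$ be the set of sequences $(P_n')$ which satisfy the same three conditions, with the same limit $G$ and with $r_n'/r_n\to1$.

**THEOREM 3:** *Suppose that [2.1], [2.3], [2.4] and [4.1] hold. For any estimates $\beta_n^*$, any $a$, any loss $L$ and any $\beta_0$, there is a sequence $(P_n')\in\mathcal P$, with coefficients $\beta_n\to\beta_0$, such that*

$$\liminf_nE_{P_n'}L\big(r_n^{1/2}|a'(\beta_n^*-\beta_n)|\big)\ge\mathcal R(L,a,G).$$

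PROOF: Given in the appendix. ∎

Theorems 2 and 3 together give the exact constant.

**COROLLARY 3.1:** *Under the conditions of Theorem 3,*

$$\inf_{(\beta_n^*)}\ \sup_{\mathcal P}\ \limsup_n\ EL\big(r_n^{1/2}|a'(\beta_n^*-\beta_n)|\big)=\mathcal R(L,a,G).$$

*The infimum is attained by $\hat\beta$, which does not depend on $G$, $r_n$, $a$ or $L$.* ∎

With $d$ equiprobable cells, $1/r_n$ has order $1/n+d/n^2$. This is the minimax mean squared error found by Zeng et al. (2024, Theorems 3 and 4) for a homogeneous effect with binary $X$ and $Y$. Corollary 3.1 gives the constant, and allows arbitrary cell probabilities. It refers to model [2.1], in which $Y$ is not known to be binary.

The proof treats the cells as draws from an unknown mixing distribution, a device studied for incidental parameters by Pfanzagl (1993) and Strasser (1996). Its main step, Lemma 2, says that [2.5] exhausts the restrictions of the model. It is related to Hoeffding's (1977) description of the unbiased estimates of zero under moment restrictions. The use of Poisson sampling with matched moments follows Wu and Yang (2016) and Zeng et al. (2024).

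The gain from using outcomes as instruments can be large. Take equiprobable cells with expected size tending to $\lambda\in(0,\infty)$, and $\theta=0$. Let $X$ be a random sign. Let $U$ be an independent random sign in half of the cells, and $\tau>1$ times such a sign in the others.

In a cell of size $m\ge3$, any third residual reveals the variance. The instrument $g_{ij}=(x_i-x_j)/\{m\max(1,v_k^2)\}$, with $k\notin\{i,j\}$, gives $\psi_g=\sum_i(X_i-\bar X)U_i/\sigma_Q^2$. By [A.1] below it is optimal, so $I_m=(m-1)w_m(1+\tau^{-2})/2$. For pairs, $I_2=2w_2/(1+\tau^2)$. Therefore

$$J=\frac{2}{1+\tau^2}\left\{w_2(\lambda)+(1-w_2(\lambda))\frac{(1+\tau^2)^2}{4\tau^2}\right\}. \tag*{[4.2]}$$

The within estimate, the estimate of Delgado and Mora, and panel GMM under strict exogeneity use instruments which depend only on the regressors and the cell size. Under $M_m$, given the regressors, the errors are uncorrelated with variance $(1+\tau^2)/2$. Hence such instruments yield information at most $2/(1+\tau^2)$. The factor in braces is thus the gain over the best of them. It is about $2.35$ for $\lambda=2$ and $\tau=3$, and it is unbounded in $\tau$.

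On the other hand, Chamberlain's formula evaluated at $P_n$ gives total information $n(1+\tau^{-2})/2$. This exceeds $r_nJ$ by a limiting factor of at least $\lambda/\phi(\lambda)>1$, so by Theorem 3 it cannot be attained over $\mathcal P$.

## APPENDIX

Throughout, $C$ is a generic constant. From

$$\phi(\lambda)/\lambda=\int_0^1(1-e^{-\lambda u})\,du,\qquad \phi(\lambda)/\lambda^2=\int_0^1(1-u)e^{-\lambda u}\,du,$$

the first ratio is increasing, the second is decreasing, and $\min(\lambda,\lambda^2)\le e\,\phi(\lambda)$. We put $\bar w_k=1-\sum_{m=2}^k(m-1)w_m$. This function is continuous on $[0,\infty]$ and decreases to $1(\lambda=\infty)$ as $k\to\infty$. We use a jointly measurable version of $\sigma_Q^2(x)$.

**Proof of Theorem 1:** (i) Under $Q^m$ let $S=\sum_k(X_k-\mu_Q)U_k/\sigma_Q^2(X_k)$. Condition on the regressors and on the $V_k$ with $k\notin\{i,j\}$. The product of $g_{ij}(U_i-U_j)$ with the $k$-th term of $S$ then has mean $g_{ij}(X_i-\mu_Q)$ if $k=i$, mean $-g_{ij}(X_j-\mu_Q)$ if $k=j$, and mean zero otherwise. Hence

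$$E_{Q^m}d_g=E_{Q^m}[\psi_gS],\qquad E_{Q^m}[SS']=mI_\infty(Q)\le m\operatorname{Var}_Q(X)/c. \tag*{[A.1]}$$

The inequality holds because $\mu_Q$ minimizes the weighted second moment. The first identity remains true when $\mu_Q$ is replaced by any function of $X_1,\dots,X_m$ for which $S$ is square integrable.

By [A.1], $I_m(F)$ is the second moment matrix of the projection of $S$ on the closure of $\{\psi_g\}$ in $L^2(F(dQ)Q^m)$. This gives the stated bounds, and $J\le2\Phi(G)/c$.

Suppose that $a'Ja=0$. Multiples of $g_{12}=\operatorname{sign}(a'(x_1-x_2))$ show that $a'X$ is degenerate for almost all $Q$ on $\{\lambda<\infty\}$, where $w_2>0$. On $\{\lambda=\infty\}$ the same follows from $a'I_\infty a=0$. Thus $a'\Phi(G)a=0$, and $a=0$.

(ii) By the uniqueness theorem for Fourier transforms, trigonometric polynomials are dense in $L^2$ of any finite measure on a Euclidean space. Approximate each $g_{ij}$ in $L^2$ of the relevant marginal of $\{1+(v_i-v_j)^2\}\int Q^m\,dF$. Then $\psi_g$ converges in $L^2$ and $d_g$ in $L^1$.

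(iii) Put $m'=m-\ell$. For [2.8] we have $\psi_g=\sum_{i>\ell}(h_i-\bar h)U_i$ and $d_g=\sum_{i>\ell}(h_i-\bar h)X_i$, where $h_i$ is $h$ evaluated at $X_i$ and $\bar h$ is their average. Conditioning on $W_1,\dots,W_\ell$ gives

$$Ed_g=(m'-1)E[Xh^\circ],\qquad E\psi_g^2=\frac{(m'-1)^2}{m'}E[(h^\circ)^2U^2]+\frac{m'-1}{m'}E[(h^\circ)^2]\,E_QU^2. \tag*{[A.2]}$$

This proves the first claim. For the second, consider the finite measure

$$d\nu=1(\lambda=\infty)\{\sigma_Q^2(x)+E_QU^2\}\,Q(dx)\,Q^\infty(dW_1,dW_2,\dots)\,dG.$$

The functional $h\mapsto\int_{\{\lambda=\infty\}}f_h^*\,dG$ is defined and continuous on all of $L^2(\nu)$. Let $h^*=a'(x-\mu_Q)/\sigma_Q^2(x)$. It belongs to $L^2(\nu)$, since its squared norm is at most $\int a'I_\infty a\,(1+E_QU^2/c)\,dG\le C\int\kappa\,dG$. Also $E_Qh^*=0$, and

$$f_h^*(Q)=a'I_\infty(Q)a-E[\sigma_Q^2(X)(h^\circ-h^*)^2].$$

So $h^*$ maximizes the functional and gives the stated value.

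Almost surely, $Q$ is the limit of the empirical laws of $W_1,W_2,\dots$. Hence $h^*$ agrees $\nu$-almost everywhere with a function of $(x,W_1,W_2,\dots)$. It can therefore be approximated in $L^2(\nu)$ by functions of finitely many of these coordinates, and then by trigonometric polynomials. ∎

**Proof of Corollary 1.1:** For (i), use [A.1] with $\bar x_\omega$ in place of $\mu_Q$. Then

$$S=\sum_{i<j}\omega_i\omega_j(x_i-x_j)(v_i-v_j)\Big/\sum_k\omega_k.$$

Each coordinate of $S\,1(\max|x_i|\le B)$ is of the form $\psi_g$. Letting $B\to\infty$ shows that $S$ equals its own projection. For (ii), only $I_2$ is nonzero. Maximize [2.6] pointwise in $g_{12}(x_1,x_2)$, and approximate the maximizer by truncation. ∎

**Proof of Theorem 2:** Let $E_Z$ denote expectation given $Z_1,\dots,Z_n$. Conditionally on these variables the blocks are independent, and block $b$ has law $Q_b^{m_b}$, where $Q_b$ is the law of its cell. Write $\Psi_b=\Psi_b(\beta)$ and

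$$D=R^{-1}\sum_bE_ZD_b(\beta),\qquad \Omega=R^{-1}\sum_bE_Z\Psi_b\Psi_b',\qquad J^*=R^{-1}\sum_bm_bI_\infty(Q_b).$$

Define $A,H,\Sigma$ from $D,\Omega$ as in [3.1]. We write $O^*(r_n^s)$ for a quantity which is $O_p(r_n^{s+\epsilon})$ for every $\epsilon>0$.

Lemma 1 and Propositions 2.1–2.3 below show that $R/r_n\to_p1$, that $J^*=O_p(1)$, and that

$$H\ge c_1I\ \text{ with probability tending to one, for some }c_1>0, \tag*{[A.3]}$$

$$a'Ha\ge a'J(G)a-o_p(1)\ \text{ for each }a,\text{ under [2.4]}, \tag*{[A.4]}$$

$$R^{1/2}\hat H(\hat\beta-\beta)=R^{-1/2}\sum_bA'\Psi_b+o_p(1), \tag*{[A.5]}$$

$$\hat H-H=o_p(1),\qquad\hat\Sigma-\Sigma=o_p(1),\qquad R^{-2}\sum_bE_Z|A'\Psi_b|^4=o_p(1). \tag*{[A.6]}$$

We first deduce the theorem from these facts. We have $\Sigma=H-q^{-2}A'A\le H$. By [A.1], the matrix

$$\begin{pmatrix}\Sigma&H\\H&J^*\end{pmatrix}$$

is a sum of second moment matrices, so $(a'Ha)^2\le(a'\Sigma a)(a'J^*a)$. With [A.3], this gives $\Sigma^{-1}=O_p(1)$ and, with probability tending to one,

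$$H\le J_n:=H\Sigma^{-1}H\le J^*. \tag*{[A.7]}$$

By [A.6], $\hat J-J_n=o_p(1)$. By Lyapunov's theorem, the conditional law of $(R\Sigma)^{-1/2}\sum_bA'\Psi_b$ converges in probability to $N(0,I)$. The matrix $J_n^{1/2}H^{-1}\Sigma^{1/2}$ is orthogonal and depends only on the $Z_i$. So [A.5] gives the first part of the theorem.

Since $H=O_p(1)$, applying [A.4] on a finite net of the unit sphere gives $J_n\ge H\ge J(G)-o_p(1)I$. Conditionally on the $Z_i$, the variable $r_n^{1/2}a'(\hat\beta-\beta)$ is approximated in law by a centred normal with variance $a'J_n^{-1}a\le a'J(G)^{-1}a+o_p(1)$. The risk bound follows by bounded convergence.

**Lemma 1.-** *Under [2.3], $R/r_n\to_p1$. If $|f|\le C\kappa^{3/4}$ and $m\ge2$ is fixed, then*

$$R^{-1}\sum_b(m_b-1)f(Q_b)=\int f\,dG_n+o_p(1),\qquad R^{-1}\sum_{b:m_b=m}f(Q_b)=\int w_mf\,dG_n+o_p(1).$$

PROOF: Let $\chi(N)$ be either $(N-1)_+$ or $1(N=m)$. We show that

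$$r_n^{-1}\sum_z\chi(N_z)f(Q_z)=\int\sum_{j\ge2}\chi(j)w_j\,f\,dG_n+o_p(1). \tag*{[A.8]}$$

For a binomial or Poisson count with mean $\lambda$, $E(N-1)_+\le\min(\lambda,\lambda^2)\le e\phi(\lambda)$. The cells with $\kappa>B$ therefore contribute at most $CB^{-1/4}$ in absolute mean to the sum and to the integral. So we may assume that $f$ is bounded.

Extend the sample to an infinite sequence, and let $n'$ be an independent Poisson variable with mean $n$. The counts $N_z'$ among the first $n'$ draws are independent Poisson variables, and $\operatorname{Var}\chi(N_z')\le C\min(\lambda_z,\lambda_z^2)$. By Chebyshev's inequality, [A.8] holds for these counts.

Let $R(j)$ be the value of $R$ after $j$ draws. Then $\sum_z|\chi(N_z)-\chi(N_z')|\le|R(n)-R(n')|$, and

$$E[R(j+1)-R(j)]\le\sum_z(\lambda_z/n)\min(1,j\lambda_z/n)\le e(1+j/n)\,r_n/n.$$

Hence $E|R(n)-R(n')|=O(r_nn^{-1/2})$, which proves [A.8].

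Taking $f=1$ gives $R/r_n\to_p1$, so $T\to_p\infty$. The sum of $m_b-1$ over the blocks of a cell lies between $(1-1/T)(N_z-1)$ and $N_z-1$. Once $\lfloor T/2\rfloor>m$, the blocks of size $m$ are exactly the cells of size $m$. Both statements follow. ∎

In the next two propositions we use the identity $a'Ha=\max_\gamma\{2\gamma'Da-\gamma'\Omega\gamma-q^{-2}|\gamma|^2\}$. For each order $m\le T$, let $g(m)$ be a linear combination of the listed instruments, with coefficients bounded by a constant. The identity gives

$$a'Ha\ge R^{-1}\sum_bf_{g(m_b)}(Q_b)-C/q. \tag*{[A.9]}$$

Any fixed finite set of rational frequency coordinates is available with probability tending to one, and $q\to_p\infty$.

**Proposition 2.1.-** *[A.3] holds.*

PROOF: For $|a|=1$, use [2.8] with $\ell=0$ and $h(x)=u\sum_la_l\sin(sx_l)/s$, where $u>0$ and $s>0$ is rational. Then $|h(x)-ua'x|\le us|x|^2/2$ and $|h|\le up^{1/2}/s$. By [A.2],

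$$f_{g(m)}(Q)\ge(m-1)\{2u\,a'\operatorname{Var}_Q(X)a-C(us+u^2s^{-2})\kappa(Q)^{3/4}\}.$$

By [A.9] and Lemma 1, $H\ge2u\Phi(G_n)-\{C(us+u^2s^{-2})+o_p(1)\}I$. Choose $s$ small, and then $u$ small. ∎

**Proposition 2.2.-** *[A.4] holds.*

PROOF: Fix $\ell$, $h$ and $k\ge\ell+2$. For $m\le k$, let $g(m)$ be any fixed instrument whose entries are trigonometric polynomials. For $m>k$, let $g(m)$ be [2.8].

The functions $f_{g(m)}$, $m\le k$, and $f_h^*$ are continuous on $\mathcal Q$ and bounded by $C\kappa^{1/2}$. They are therefore uniformly integrable under $G_n$. In blocks with $m_b>k$, the error in Theorem 1(iii) is at most $C(m_b-1)\kappa(Q_b)^{1/2}/k$. Thus [A.9], Lemma 1 and [2.4] give

$$a'Ha\ge\sum_{m=2}^k\int w_mf_{g(m)}\,dG+\int\bar w_kf_h^*\,dG-C/k-o_p(1),$$

where $C$ depends on $h$, but not on $k$ or on the $g(m)$ with $m\le k$.

By Theorem 1(ii), the first sum can be brought arbitrarily close to $\sum_{m\le k}a'I_m(w_mG)a$. Let $k\to\infty$, and then optimize over $h$ by Theorem 1(iii). ∎

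**Proposition 2.3.-** *[A.5] and [A.6] hold.*

PROOF: We have $q\le2T^3(3T^2)^{T(p+1)}$, so $q$ and $T$ are $O^*(1)$. Let $e_b=1+\sum_{i\in b}(|X_i|+|U_i|)$. By Markov's inequality,

$$\sum_bE_Ze_b^4\le CT^4\sum_z(N_z-1)_+\kappa(Q_z)=O^*(r_n). \tag*{[A.10]}$$

By Chebyshev's inequality and Lemma 1, the within-block sum of squares of $X$, divided by $R$, is $\Phi(G_n)+o_p(1)$. The within-block cross product of $X$ and $U$ has mean zero and is $O^*(r_n^{1/2})$. Hence $\tilde\beta-\beta=O^*(r_n^{-1/2})$.

The listed instruments are bounded by one, and their first and second partial derivatives by $T^2$. Up to a common factor $O^*(1)$, the norms of $\Psi_b$ and $D_b(\beta)$ are therefore at most $e_b$, and those of $\Psi_b(\tilde\beta)-\Psi_b$ and $D_b(\tilde\beta)-D_b(\beta)$ are at most $|\tilde\beta-\beta|e_b^2$. By [A.10] and Chebyshev's inequality, $D$ and $\Omega$ are $O^*(1)$, while $\hat D-D$ and $\hat\Omega-\Omega$ are $O^*(r_n^{-1/2})$.

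The regularized inverses have norm at most $q^2$. Hence $A=O^*(1)$, and $\hat A-A$, $\hat H-H$ and $\hat\Sigma-\Sigma$ are $O^*(r_n^{-1/2})$. The sum of fourth moments in [A.6], divided by $R^2$, is $O^*(r_n^{-1})$. This proves [A.6], and shows that the inverses in [3.2] exist with probability tending to one.

From [3.2],

$$\hat H(\hat\beta-\beta)=\hat A'R^{-1}\sum_b\{\Psi_b(\tilde\beta)+D_b(\tilde\beta)(\tilde\beta-\beta)\}.$$

A nonzero entry of the vector in braces is $(U_i-U_j)$ times $g_{ij}$ evaluated at the residuals $V_k-X_k'(\tilde\beta-\beta)$. Expand it to second order in $\tilde\beta-\beta$. The constant term is the corresponding entry of $\Psi_b$. The linear term has coefficient

$$-(U_i-U_j)\sum_{k\ne i,j}X_k\,\partial g_{ij}/\partial v_k,$$

which has conditional mean zero. By [A.10], these coefficients sum over blocks to $O^*(r_n^{1/2})$, so the linear terms sum to $O^*(1)$. The remainders sum to at most $O^*(1)|\tilde\beta-\beta|^2\sum_be_b^3=O^*(1)$. Since $\sum_b\Psi_b=O^*(r_n^{1/2})$, [A.5] follows. ∎

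**Proof of Corollary 2.1:** Let $p_z=P(Z=z)$. Since $\phi(np_z)/n$ increases to $p_z$, we have $r_n/n\to1$, and [2.3] and [2.4] hold with $G=\sum_zp_z\delta_{(\infty,Q_z)}$. Moreover, $J^*\le R^{-1}\sum_{i\le n}I_\infty(Q_{Z_i})\to_pJ(G)$. Now use [A.4] and [A.7]. ∎

**Proof of Theorem 3:** We need two lemmas. Let $\mathcal Q_B$ be the set of finitely supported laws in $\mathcal Q$ under which $|X|\le B$ and, given $X$, each of the events $U=3c^{1/2}$ and $U=-3c^{1/2}$ has probability at least $1/9$. Such laws have $\sigma_Q^2\ge2c$.

**Lemma 2.-** *Let $m\ge1$, and let $\rho$ be a permutation invariant finite signed measure on $(\mathbb R^p\times\mathbb R)^m$, concentrated on $\{\max|x_i|\le B\}$. Suppose that $\int|v|^kd|\rho|<\infty$ for all $k$, and that $\int\psi_g\,d\rho=0$ for every instrument $g$. Then $\rho=\int Q^m\,d\Delta(Q)$ for a finite signed measure $\Delta$ on $\mathcal Q_B$ with $\int\kappa\,d|\Delta|<\infty$.*

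PROOF: On the real line put $e_0=\delta_0$, $e_1=\delta_1-\delta_0$ and $e(v)=\delta_v-e_0-ve_1$. The last measure has zero mass and zero first moment. Expanding the product,

$$\delta_{v_1}\otimes\dots\otimes\delta_{v_m}=\sum_{S,I}v_I\,e_{S,I}.$$

Here $S$ and $I$ run over disjoint subsets of $\{1,\dots,m\}$, and $v_I=\prod_{i\in I}v_i$. The product measure $e_{S,I}$ has factors $e(v_i)$ for $i\in S$, $e_1$ for $i\in I$, and $e_0$ elsewhere.

Replace $v_I$ by the average of $v_{I'}$ over the sets $I'\subset S^c$ with $|I'|=|I|$, and attach the point mass at $x=(x_1,\dots,x_m)$. Call the resulting signed measure $\Pi_{x,v}$.

By exchanging one index at a time, $v_I-v_{I'}$ is a sum of terms $(v_i-v_j)v_K$ with $i,j\notin S\cup K$. The measure $e_{S,I}$ depends on $v$ only through $(v_i)_{i\in S}$. Hence, for bounded measurable $f$, the function $f(x,v)-\int f\,d\Pi_{x,v}$ has the form $\psi_g$, with entries $g_{ij}$ of polynomial growth in $v$. By truncating these entries and using dominated convergence, its $\rho$-integral is zero. Thus $\rho=\int\Pi_{x,v}\,d\rho$. As $\rho$ is permutation invariant, we may replace $\Pi_{x,v}$ here by its symmetrization.

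The sum $\sum_{|I|=k}e_{S,I}$ is the coefficient of $\vartheta^k$ in

$$\bigotimes_{i\in S}e(v_i)\ \otimes\ \bigotimes_{i\notin S}(e_0+\vartheta e_1).$$

By interpolation, it is a fixed linear combination of the values of this product at $\vartheta=0,\dots,m$. So $\Pi_{x,v}$ is a finite combination, with coefficients polynomial in $v$, of products $\nu_1\otimes\dots\otimes\nu_m$ of the following kind. Each $\nu_i$ is supported on $\{x_i\}\times\{v_i,0,1\}$ and has total variation at most $M=2(1+m+|v|)$. For a common $\vartheta$, each $\nu_i$ integrates the function $(x,u)\mapsto u-\vartheta$ to zero.

For such a product define

$$\nu_0=M\sum_{i=1}^m\delta_{x_i}\otimes\Big\{\delta_{\vartheta+3\sqrt c}+\delta_{\vartheta-3\sqrt c}+\sum_{u=v_i,0,1}(\delta_u+\delta_{2\vartheta-u})\Big\}.$$

By inclusion and exclusion, the symmetrization of $\nu_1\otimes\dots\otimes\nu_m$ equals

$$\frac1{m!}\sum_{E\subset\{1,\dots,m\}}(-1)^{m-|E|}\Big(\nu_0+\sum_{i\in E}\nu_i\Big)^{\otimes m}.$$

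The $i$-th summand of $\nu_0$, with or without $\nu_i$ added, is nonnegative and has mean $\vartheta$. Its mass is at most $9M$, of which at least $M$ lies at each of $\vartheta\pm3\sqrt c$. Hence every measure in parentheses is a multiple, at most $9mM$, of a law in $\mathcal Q_B$.

We have written the symmetrization of $\Pi_{x,v}$ as a finite sum $\sum_lc_l(x,v)Q_l(x,v)^m$. The maps $c_l$ and $Q_l$ are measurable, and $|c_l|$ and $\kappa(Q_l)$ grow at most polynomially in $v$. Take for $\Delta$ the sum over $l$ of the images of $c_l\rho$ under $Q_l$. ∎

**Lemma 3.-** *Let $\lambda^\epsilon$ be the point of $[\epsilon,1/\epsilon]$ closest to $\lambda$. Under the conditions of Theorem 3, there are probability measures $G^\epsilon$, $0<\epsilon\le1/2$, with the following properties.*

*(i) As $\epsilon\to0$, $G^\epsilon\to G$ weakly, $\int\kappa\,dG^\epsilon$ stays bounded, and $\limsup a'J(G^\epsilon)a\le a'J(G)a$ for all $a$.*

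*(ii) The first marginal of $G^\epsilon$ is the law of $\lambda^\epsilon$ under $G$, and $\int E_Q|V|^k\,dG^\epsilon<\infty$ for all $k$.*

*(iii) For $G^\epsilon$-almost every $Q$, $V=V^\circ+\xi$, where $(X,V^\circ)$ has a law in $\mathcal Q$ and $\xi\sim N(0,\epsilon^2)$ is independent of it.*

PROOF: First map $(\lambda,Q)$ to $(\lambda^\epsilon,Q^\epsilon)$, with $Q^\epsilon=Q$ when $\lambda<\infty$. When $\lambda=\infty$, let $[\,\cdot\,]$ denote truncation at $\pm1/\epsilon$, and obtain $Q^\epsilon$ by replacing $V$ with

$$[\theta_Q]+[U]-E_Q([U]\,|X)\pm\{c-\operatorname{Var}_Q([U]\,|X)\}_+^{1/2},$$

using an independent random sign. This variable is bounded uniformly in $Q$, and $\kappa(Q^\epsilon)\le C\kappa(Q)$. By dominated convergence, $Q^\epsilon\to Q$ and $I_\infty(Q^\epsilon)\to I_\infty(Q)$.

Fix $k$, and let $2\le m\le k\le1/\epsilon$. The function $e^\lambda w_m(\lambda)$ is increasing, and $w_m$ is decreasing on $[m,\infty]$. Hence $w_m(\lambda^\epsilon)-e^{-\epsilon}w_m(\lambda)$ is nonnegative, and it tends to zero uniformly. Since $w_m(\infty)=0$, the new mixing measure of order $m$ is $e^{-\epsilon}w_mG$ plus a nonnegative measure whose $\kappa$-integral tends to zero. By [2.6], $I_m$ is subadditive and positively homogeneous. So the new term of order $m$ is at most $I_m(w_mG)+o(1)$.

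By Theorem 1(i), the terms of order $m>k$ add up to at most

$$(1+1/k)\int\bar w_k(\lambda^\epsilon)I_\infty(Q^\epsilon)\,dG.$$

As $\epsilon\to0$ and then $k\to\infty$, this tends to the last term of [2.7], by dominated convergence. The new measure has no mass at $\lambda=\infty$, so it satisfies (i) and (ii).

Finally, add $\xi$ to $V$ in every cell. Given an instrument $g$, let $\bar g_{ij}$ be the average of $g_{ij}$ over the added noise. Because $g_{ij}$ involves neither $\xi_i$ nor $\xi_j$, the averages of $\psi_g$ and $d_g$ are $\psi_{\bar g}$ and $d_{\bar g}$. By Jensen's inequality, no $I_m$ increases. The other parts of (i) and (ii) are preserved, and (iii) now holds. ∎

We turn to the theorem. We may assume that $a\ne0$ and, after subtracting $\beta_0'X$ from $Y$, that $\beta_0=0$. Let $\alpha=J^{-1}a/(a'J^{-1}a)$, so that $a'\alpha=1$ and $\alpha'J\alpha=1/(a'J^{-1}a)$. We construct a family of random configurations of cells, with coefficient $\beta=t\alpha$, which carries little more information on $t$ than $r_n\alpha'J\alpha$.

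*Step 1: the score to be removed.* Fix $\epsilon$. Let $d\Gamma=dG^\epsilon/\phi(\lambda)$, which is a finite measure, and put $M_m=\int\pi_mQ^m\,d\Gamma$ for $m\ge1$.

Let $S_m$ be the conditional expectation of $\sum_i\alpha'X_i\xi_i/\epsilon^2$ given $W_1,\dots,W_m$, in the mixture which defines $M_m$. Then $\sum_m\int S_m^2\,dM_m<\infty$, because $\lambda\le1/\epsilon$. Conditioning as in [A.1] gives

$$\int\psi_gS_m\,dM_m=\int\alpha'd_g\,dM_m.$$

Let $s_m$ be the projection of $S_m$ on the closure of $\{\psi_g\}$ in $L^2(M_m)$, with $s_1=0$. Then $\sum_m\int s_m^2\,dM_m=\alpha'J(G^\epsilon)\alpha$. Both $S_m$ and $s_m$ are permutation invariant. Define

$$u_m=S_m+(s_m-S_m)\,1(m\le k,\ \max|x_i|\le B).$$

Choose $k$, and then $B$, so large that

$$\sum_m\int u_m^2\,dM_m\le\alpha'J(G^\epsilon)\alpha+\epsilon. \tag*{[A.11]}$$

An instrument multiplied by $1(\max|x_i|\le B)$ is still an instrument, so $(u_m-S_m)M_m$ integrates every $\psi_g$ to zero. It has all moments in $v$, by Lemma 3(ii) and the Cauchy–Schwarz inequality. By Lemma 2,

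$$(u_m-S_m)M_m=\int Q^m\,d\Delta_m,\qquad m\le k.$$

*Step 2: acting on one cell size at a time.* For small $\delta>0$ and $m\le k$, there is a signed measure $\zeta_m$ on $\{\delta,2\delta,\dots,(2k+1)\delta\}$ such that

$$\int\pi_j\,d\zeta_m=1(j=m),\qquad 1\le j\le2k+1.$$

To obtain it, solve the Vandermonde system $\sum_lc_ll^j=m!\,1(j=m)$, and give mass $\delta^{-m}e^{l\delta}c_l$ to the point $l\delta$. Put $\Delta=\sum_{m\le k}\zeta_m\otimes\Delta_m$ and $\eta=\delta^{k+1}$. Then $\int\kappa\,d|\Delta|=O(\delta^{-k})$, and

$$\int\pi_mQ^m\,d\Delta=(u_m-S_m)M_m,\qquad1\le m\le2k+1. \tag*{[A.12]}$$

For small $|t|$ we use two kinds of cells.

- Cells of the first kind have $(\lambda,Q)$ distributed according to $\Gamma$. In them, $Y=t\alpha'X+V$ with $(X,V)\sim Q$.
- Cells of the second kind have $(\lambda,Q)$ distributed according to $\eta|\Delta|+t\Delta$. In them, $(X,Y)$ has the law $Q_t$ obtained from $Q\in\mathcal Q_B$ by moving conditional mass $t\alpha'X/(6\sqrt c)$ from $\theta_Q-3\sqrt c$ to $\theta_Q+3\sqrt c$.

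Under $Q_t$, $E[Y|X]=\theta_Q+t\alpha'X$ and $\operatorname{Var}(Y|X)\ge2c-(t\alpha'X)^2\ge c$. So both kinds satisfy [2.1] with $\beta=t\alpha$.

Write $\Gamma_t=\Gamma+\eta|\Delta|+t\Delta$, keeping track of the kind. For a large constant $K$, take $\lceil Kr_n\rceil$ labels. Independently, each label receives a cell from the subprobability $\Gamma_t/K$, and is otherwise void. A cell produces a Poisson number of observations, with mean $\lambda$. Only the observations and their labels are recorded.

*Step 3: the information in this experiment.* The complete data of one label, including its cell and the variables $V^\circ$, form a model which is differentiable in quadratic mean at $t=0$. Indeed, $t$ enters through Gaussian shifts with finite information and through bounded linear tilts. Differentiability in quadratic mean passes to any function of the data, and the new score is the conditional expectation of the old one (van der Vaart 1998, Lemma 25.34). Let $\mathcal I$ be the resulting Fisher information for one label.

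On the event of $m\ge1$ observations, $K$ times their law at $t=0$ is $M_m'=M_m+\eta\int\pi_mQ^m\,d|\Delta|$. By [A.12], its derivative in $t$ is

$$\dot M_m=u_mM_m+1(m>2k+1)\int\pi_mQ^m\,d\Delta+\eta\int\pi_m\,\partial_tQ_t^m\big|_{t=0}\,d|\Delta|. \tag*{[A.13]}$$

The event of no observations has probability $1-O(1/K)$, with derivative $O(1/K)$. Therefore

$$K\mathcal I=\|\dot M\|^2+O(1/K),\qquad\text{where }\ \|\dot M\|^2=\sum_{m\ge1}\int(d\dot M_m/dM_m')^2\,dM_m'.$$

This norm can only increase if $M_m'$ is replaced by a smaller dominating measure. We use this to bound the three terms of [A.13] separately.

The squared norm of the first term is at most the right side of [A.11]. That of the second is at most

$$\eta^{-1}\sum_{m>2k+1}\int\pi_m\,d|\Delta|=O(\delta^{-k-1}\delta^{2k+2}\delta^{-k})=O(\delta).$$

The score of $Q_t$ is bounded and centred. So, by Jensen's inequality, the squared norm of the third term is at most $C\eta\int\lambda\,d|\Delta|=O(\delta^2)$.

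Taking $\delta$ small and then $K$ large gives $K\mathcal I\le\alpha'J(G^\epsilon)\alpha+2\epsilon$. To ensure positive information, append an independent $N(t,K/\epsilon)$ variable to each label. Then

$$0<K\mathcal I\le\alpha'J(G^\epsilon)\alpha+3\epsilon. \tag*{[A.14]}$$

We now use the local asymptotic minimax theorem (van der Vaart 1998, Theorem 8.11), which holds for i.i.d. models that are differentiable in quadratic mean with positive information. For any possibly randomized estimates $\hat t_n$, it gives

$$\sup_{\mathcal T}\ \liminf_n\ \max_{t\in r_n^{-1/2}\mathcal T}E_tL\big(r_n^{1/2}|\hat t_n-t|\big)\ge EL\big(|N(0,1/(K\mathcal I))|\big), \tag*{[A.15]}$$

where $\mathcal T$ runs over the finite subsets of $\mathbb R$.

*Step 4: return to samples of size $n$.* The given sequence $(P_n)$ satisfies $r_n\le n$ and $r_n\int\lambda/\phi(\lambda)\,dG_n=n$. The function $\lambda^\epsilon/\phi(\lambda^\epsilon)$ is bounded and continuous, and is at most $(1-\epsilon)^{-1}\lambda/\phi(\lambda)$. Hence, for small $\delta$ and large $n$,

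$$r_n\int\lambda\,d\Gamma_0\le n\{(1-\epsilon)^{-1}+O(\delta^2)+o(1)\}<(1+3\epsilon)n.$$

Add $n^2$ further cells in which $X=0$ and $Y=\pm\sqrt c$ with equal probabilities. Give them equal Poisson means which total $(1+3\epsilon)n-r_n\int\lambda\,d\Gamma_0$. Their data do not depend on $t$.

Let $\Lambda$ be the sum of all the Poisson means. For $t=O(r_n^{-1/2})$, we have $\Lambda/n\to_p1+3\epsilon$. Given the cells, the pooled observations in random order are a Poisson number, with mean $\Lambda$, of i.i.d. draws from a law $P$. This law satisfies [2.1] with $\beta=t\alpha$, and its cell probabilities are proportional to the Poisson means.

With probability tending to one there are at least $n$ draws. In that case apply $\beta_n^*$ to the first $n$ of them and set $\hat t_n=a'\beta_n^*$. Otherwise set $\hat t_n=0$.

Let $r'$ and $G'$ be the quantities [2.2] for $P$. The added cells contribute $O_p(1)$ to $r'$. By the law of large numbers, $(r'/r_n)G'$ converges weakly, in probability, to the image of $\phi(\lambda/(1+3\epsilon))\,d\Gamma_0$ under $\lambda\mapsto\lambda/(1+3\epsilon)$. We also have

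$$(1+3\epsilon)^{-2}\le\frac{\phi(\lambda/(1+3\epsilon))}{\phi(\lambda)}\le1,\qquad \eta\int\phi\,\kappa\,d|\Delta|=O(\delta^3).$$

For small $t$, the tilt increases $\kappa$ by at most a constant factor. So the law of large numbers also bounds $(r'/r_n)\int\kappa\,dG'$ by $\int\kappa\,dG^\epsilon+O(\delta^3)+o_p(1)$.

For $\iota>0$, let $\mathcal N_n(\iota)$ be the set of laws satisfying [2.1] such that:

- $|\beta|\le\iota$ and $|r'/r_n-1|\le\iota$;
- $G'$ is within Prokhorov distance $\iota$ of $G$;
- $\int\kappa\,dG'\le2\sup_\epsilon\int\kappa\,dG^\epsilon$.

If $\epsilon$ is small, and $\delta$ is then chosen small enough, the preceding bounds show that $P\in\mathcal N_n(\iota)$ with probability tending to one.

Since $L$ is bounded, the risk of $\hat t_n$ is at most the supremum over $\mathcal N_n(\iota)$ of the risk of $a'\beta_n^*$, plus $o(1)$. Combine [A.14], [A.15] and Lemma 3(i), and let $\epsilon\to0$. For every $\iota>0$ we obtain

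$$\liminf_n\ \sup_{P\in\mathcal N_n(\iota)}E_PL\big(r_n^{1/2}|a'(\beta_n^*-\beta)|\big)\ge\mathcal R(L,a,G).$$

The inequality persists for some sequence $\iota_n\to0$. For large $n$, choose $P_n'\in\mathcal N_n(\iota_n)$ with risk within $1/n$ of the supremum. The profiles of these laws converge to $G$ with bounded $\kappa$-integrals, so $\Phi(G_n')\to\Phi(G)$, which is p.d. Hence $(P_n')\in\mathcal P$, and the proof is complete. ∎

## REFERENCES

Ahn, S.C. and P. Schmidt (1995), "Efficient estimation of models for dynamic panel data", *Journal of Econometrics* 68, 5–27.

Angrist, J. and J. Hahn (2004), "When to control for covariates? Panel asymptotics for estimates of treatment effects", *Review of Economics and Statistics* 86, 58–72.

Carrasco, M. and J.-P. Florens (2000), "Generalization of GMM to a continuum of moment conditions", *Econometric Theory* 16, 797–834.

Cattaneo, M.D., M. Jansson and W.K. Newey (2018), "Inference in linear regression models with many covariates and heteroscedasticity", *Journal of the American Statistical Association* 113, 1350–1361.

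Chamberlain, G. (1992), "Efficiency bounds for semiparametric regression", *Econometrica* 60, 567–596.

Delgado, M.A. and J. Mora (1995), "Nonparametric and semiparametric estimation with discrete regressors", *Econometrica* 63, 1477–1484. Earlier working paper version, Universidad Carlos III de Madrid.

Donald, S.G., G.W. Imbens and W.K. Newey (2003), "Empirical likelihood estimation and consistent tests with conditional moment restrictions", *Journal of Econometrics* 117, 55–93.

Hoeffding, W. (1977), "Some incomplete and boundedly complete families of distributions", *Annals of Statistics* 5, 278–291.

Jochmans, K. (2022), "Heteroscedasticity-robust inference in linear regression models with many covariates", *Journal of the American Statistical Association* 117, 887–896.

Ma, Y., J.-M. Chiou and N. Wang (2006), "Efficient semiparametric estimator for heteroscedastic partially linear models", *Biometrika* 93, 75–84.

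Pfanzagl, J. (1993), "Incidental versus random nuisance parameters", *Annals of Statistics* 21, 1663–1691.

Robinson, P.M. (1987), "Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form", *Econometrica* 55, 875–891.

Robinson, P.M. (1988), "Root-N-consistent semiparametric regression", *Econometrica* 56, 931–954.

Strasser, H. (1996), "Asymptotic efficiency of estimates for models with incidental nuisance parameters", *Annals of Statistics* 24, 879–901.

van der Vaart, A.W. (1998), *Asymptotic Statistics*, Cambridge University Press.

Wu, Y. and P. Yang (2016), "Minimax rates of entropy estimation on large alphabets via best polynomial approximation", *IEEE Transactions on Information Theory* 62, 3702–3720.

Young, E. and R.D. Shah (2024), "ROSE random forests for robust semiparametric efficient estimation", arXiv:2410.03471.

Zeng, Z., S. Balakrishnan, Y. Han and E.H. Kennedy (2024), "Causal inference with high-dimensional discrete covariates", arXiv:2405.00118.
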